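\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb,natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
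\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\p}[1]{\left(#1\right)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\subsecref}[1]{Subsection~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Sums of ReLU Neurons are Hard to Train\\ Below Twice the Target Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much over-parameterization is needed to efficiently train
networks $\bx\mapsto\sum_{i=1}^n\max\{0,\bw_i^\top\bx\}$, when the inputs are
standard Gaussian and the labels come from such a network with $k$ nearly
orthonormal neurons. Zero loss is possible for every $n\ge k$. We prove that
for $n=(2-\delta)k$, the smallest squared loss that can be guaranteed in
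polynomial time is of order $\delta^2/\log^4(2/\delta)$, unless
$\mathrm{NP}=\mathrm{RP}$. The upper and lower bounds match up to absolute
constants, for every fixed $\delta\in(0,1]$ and large $k$. Thus any
over-parameterization factor below $2$ leaves a loss which does not vanish with
the network size, while a factor of $2$ suffices. The lower bound holds even if
the Gram matrix of the target neurons is within $k^{-0.99}$ of the identity in
every entry. It also holds for a natural class of random targets, assuming that
the planted Boolean vector problem is hard.
\end{abstract}

\section{Introduction}

Neural networks are usually trained with more neurons than are needed to
express a good predictor, and a common explanation is that the extra neurons
make optimization easier. This explanation raises two questions. Are the extra
neurons required by the training problem itself, or only by the gradient
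methods we happen to use? And if they are required, how many of them?

A standard setting for these questions is that of \citet{safran2018spurious},
who studied the objective
\begin{equation}\label{eq:obj}
F(\bw_1,\ldots,\bw_n)=\frac12\,\E_{\bx\sim\Ncal(\mathbf{0},I)}
\left[\p{\sum_{i=1}^n[\bw_i^\top\bx]_+-g(\bx)}^2\right],
\qquad g(\bx)=\sum_{l=1}^k[\bv_l^\top\bx]_+ ,
\end{equation}
where $[z]_+=\max\{0,z\}$ and $\bv_1,\ldots,\bv_k\in\reals^d$ are orthonormal or
nearly so. They proved that $F$ has spurious local minima when
$6\le n=k\le 20$. In their experiments, gradient descent often stalled at a loss
of about $0.02$ to $0.03$, and this stopped happening once two neurons were added.
They concluded that a positive result would need over-parameterization, and
their data suggested that a mild amount might do. However, local minima are an
obstacle to local search alone. For exactly orthonormal targets, tensor methods
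avoid them and succeed with $n=k$, so one could suspect that the difficulty
merely reflects a poor choice of algorithm.

We show that for nearly orthonormal targets the difficulty belongs to the
problem, and that mild over-parameterization does not remove it. For
$n=(2-\delta)k$ and large $k$, the best loss that a polynomial-time algorithm can guarantee is
\[
\Theta\p{\frac{\delta^2}{\log^4(2/\delta)}},
\]
unless $\mathrm{NP}=\mathrm{RP}$. At $n=k$ this is a positive absolute constant.
At $n=1.99k$ it is a smaller positive constant, and at $n=2k$ the loss can be
made arbitrarily small. Throughout this range the global minimum is zero.

The source of the hardness can be seen in the first example of
\citet{safran2018spurious}. There, one neuron has a negative correlation with
its target, and the others shift slightly to compensate. Since
$[z]_+=\frac12|z|+\frac12z$, reversing a neuron changes only the linear part of
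the network. The lines spanned by the target neurons are therefore easy to find,
and the remaining task is to orient them. An algorithm can decline to orient a
line by placing a neuron on each side of it, at the price of one extra neuron.
We prove that it must pay this price on almost every line, and we compute what
it loses by refusing to do so on a $\delta$ fraction of them.

After a discussion of earlier work, \secref{sec:main} states the results and
the three lemmas behind them. \secref{sec:random} turns from worst-case targets
to random ones, and \secref{sec:proofs} contains the proofs.

\subsection{Related Work}

Most work on \eqref{eq:obj} concerns its geometry. \citet{safran2021effects}
give conditions under which splitting a neuron turns a local minimum into a
saddle. \citet{arjevani2021analytic,arjevani2022annihilation} construct infinite
families of minima, in which neurons approach $\pm\bv_l$ as $k$ grows, and show
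that one or two extra neurons destabilize several of them.
\citet{huang2026sharp} describe families of minima through summary statistics,
and \citet{zimmermann2026removing} remove spurious minima for planar targets by
adding a skip connection. \citet{zhou2021local} prove local convergence for a
related over-parameterized model. None of these results limits general
algorithms.

The idea that wider networks are computationally easier to train was put forward by
\citet{livni2014computational}. NP-hardness of training is classical for
adversarial data \citep{blum1992training,goel2021tight}, but those reductions
encode the instance in the inputs, which are standard Gaussian here. For
Gaussian inputs there are statistical query and cryptographic lower bounds
\citep{diakonikolas2020algorithms,li2024hardness}. They rely on output weights
of both signs and on neurons that are far from orthogonal, and they make even
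prediction hard. In our setting prediction is easy, and the only
difficulty is the width. The closest algorithmic work is that of
\citet{awasthi2021efficient}. They recover the neurons up to sign by tensor
decomposition, note that the signs can be ambiguous, and correct the linear
part with two additional neurons. That correction uses a negative output
weight, which \eqref{eq:obj} does not allow.

We borrow several tools from the theory of approximation algorithms. The
subspace we build from a smooth label cover instance, and the way we decode it,
follow \citet{guruswami2016bypassing} and \citet{briet2017tight}. Our algorithm
uses the conditioning method of \citet{barak2011rounding} and
\citet{raghavendra2012approximating}, followed by a clipped Gaussian rounding in
the spirit of \citet{feige2006rpr}. Testing a measure against nonnegative
polynomials that vanish on the target is a familiar device in moment problems.
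What is new is a two-sided relation between the training loss and a partial
rounding problem, with constants that do not depend on $k$, $n$ or $d$, together
with matching bounds for that problem.

\section{Main Result and Proof Technique}\label{sec:main}

We call a target \emph{$\mu$-orthonormal} if the Gram matrix $G$ of
$\bv_1,\ldots,\bv_k$ satisfies $G\preceq 2I$ and every entry of $G-I$ has
absolute value at most $\mu$. For a matrix $Z$ with columns
$\bz_1,\ldots,\bz_k$ and a vector $\bs$, let
\begin{equation}\label{eq:unsigned}
g_{Z,\bs}(\bx)=\frac12\sum_{l=1}^k|\bz_l^\top\bx|+\frac12\bs^\top\bx .
\end{equation}
Every target equals $g_{Z,\bs}$ with $\bs=\sum_l\bv_l$ and $\bz_l=\pm\bv_l$, for
any choice of the signs. We call such a pair $(Z,\bs)$ an \emph{unsigned
description} of the target. We also write $F$ for the loss in \eqref{eq:obj} when
$g$ is an arbitrary function of the form in \eqref{eq:unsigned}. Finally, let
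\[
\theta(\delta)=\frac{\delta}{\ln^2(2/\delta)},\qquad \delta\in(0,1].
\]

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds for all fixed
$\delta\in(0,1]$ and $\gamma\in(0,1)$. Given a rational $k\times k$ matrix $Z$,
it is NP-hard to distinguish between these two cases for $g=g_{Z,\mathbf{0}}$:
\begin{itemize}
\item $g$ is a $k^{-1+\gamma}$-orthonormal target with $k$ neurons.
\item Every network with $n\le(2-\delta)k$ neurons has $F\ge c_0\,\theta(\delta)^2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $\delta\in(0,1]$ and $\gamma\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no
randomized polynomial-time algorithm returns, for every
$k^{-1+\gamma}$-orthonormal target in $\reals^k$ and with probability at least
$1/\mathrm{poly}(k)$, a network with $n\le(2-\delta)k$ and
$F\le\frac{c_0}{2}\theta(\delta)^2$. This holds even if the algorithm is given
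noiseless samples, values and gradients of $F$, and an unsigned description of
the target.
\end{corollary}

In particular, the corollary covers gradient descent with polynomially many
steps and restarts. The next theorem shows that the bound has the right order
at every width.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C_0$ such that the following holds. Suppose we are
given samples $(\bx,g(\bx))$ from a $\frac1{20}$-orthonormal target, possibly
with independent $\Ncal(0,1)$ noise added to the labels. Then each of the
following can be found with probability at least $0.9$:
\begin{enumerate}
\item For fixed $\delta\in(0,1]$ and $k\ge k_0(\delta)$, a network with
$n\le(2-\delta)k$ and $F\le C_0\,\theta(\delta)^2$, in time $\mathrm{poly}(d,k)$.
\item For any $\epsilon>0$, a network with $n\le 2k$ and $F\le\epsilon$, in time
$\mathrm{poly}(d,k,1/\epsilon)$. If the target is also
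$\frac1{2k}$-orthonormal, then $n=k$ suffices.
\end{enumerate}
\end{theorem}

\begin{remark}
The second part of \thmref{thm:alg} is a simple consequence of known tensor
methods. We include it because it shows that neither the factor $2$ nor the
exponent $-1$ in \thmref{thm:hard} can be improved. It also marks a limit of our
approach: complexity theory cannot explain why gradient descent fails on an
\emph{exactly} orthonormal target. Whether the probability of this failure tends
to $1$, as the experiments of \citet{safran2018spurious} suggest, is not settled
here.
\end{remark}

\begin{remark}
By homogeneity, the results are unchanged if the network has trainable
nonnegative output weights. Nonnegativity is essential for the lower bound,
because $[z]_+-[-z]_+=z$. Note also that, as in \citet{safran2018spurious}, the
neurons have roughly unit norm and the loss is not divided by $k$.
\end{remark}

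We now describe the proofs. Given $\bt\in[-1,1]^k$, consider the network with
neurons $\frac{1+t_l}{2}\bz_l$ and $-\frac{1-t_l}{2}\bz_l$ for $l=1,\ldots,k$. It
computes $g_{Z,Z\bt}$, so it fits $g_{Z,\bs}$ exactly when $Z\bt=\bs$. Call a
coordinate of $\bt$ \emph{integral} if it is $\pm1$. Each integral coordinate
saves one neuron. Thus, to reach width $(2-\delta)k$ in this way, we need a point
of the cube which nearly solves $Z\bt=\bs$ and has $\delta k$ integral
coordinates.

A network is of course free to do something else, such as tilting its neurons
or scattering many small ones. Our first key lemma shows that a good network
still yields such a point. Here and below, $C$ and $c$ denote positive absolute constants whose
values may change between occurrences.

\begin{lemma}\label{lem:extract}
Let $K\subseteq\reals^k$ be a subspace whose orthogonal projection matrix $P$
satisfies $P_{ll}\le\mu\le\frac12$ for all $l$, and let $g=g_{I-P,\mathbf{0}}$. If
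a network with $n$ neurons has $F\le\epsilon\le1$, then there is
$\bt\in[-1,1]^k$ with at least $2k-n-C(\mu+k^{-1/2})k$ integral coordinates such
that
\[
\dist(\bt,K)^2\le C\p{\sqrt\epsilon+\mu+k^{-1/2}}k .
\]
\end{lemma}

Adding up the displacements of the neurons one at a time would lose a power of
$k$ here. We avoid this by testing the network against the square of a single cubic polynomial,
which measures the joint displacement of all neurons in a given direction.

Next, let $\lambda=\frac{1}{32\ln(32/\delta)}$. We say that a subspace
$K\subseteq\reals^k$ is \emph{$\delta$-far} if every $\bt\in[-1,1]^k$ with at
least $\delta k/2$ integral coordinates satisfies
$\dist(\bt,K)^2\ge\delta\lambda^2k/16$. Note that
$\delta\lambda^2/16\ge c\,\theta(\delta)$.

\begin{lemma}\label{lem:pcp}
Fix $\delta\in(0,1]$, $\gamma\in(0,1)$ and $k_0$. Given a rational basis of a
subspace $K\subseteq\reals^k$ with $k\ge k_0$ and $\max_lP_{ll}\le k^{-1+\gamma}$,
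it is NP-hard to distinguish the case where $K$ contains a point of $\{\pm1\}^k$
from the case where $K$ is $\delta$-far.
\end{lemma}

These two lemmas give $\sqrt{F}\ge c\,\theta(\delta)$ in the second case, which is
\thmref{thm:hard}. The square root reflects a real effect. Two opposite neurons
can be shifted by the same small vector, which changes the linear part of the
network to first order but leaves its even part unchanged to first order. This gives
a converse to \lemref{lem:extract}.

\begin{lemma}\label{lem:repair}
Suppose that all entries of $Z^\top Z-I$ are at most $\frac1{10}$ in absolute
value, and let $g=g_{Z,\bs}$. Let $\bt\in[-1,1]^k$ have $N$ integral coordinates,
and put $\br=\bs-Z\bt$ and $\Gamma=\sum_l(1-t_l^2)$. If $\Gamma>0$ and
$\norm{\br}\le\Gamma/20$, then there is an explicit network with at most $2k-N$
neurons and
\[
F\le C\,\frac{\norm{\br}^4+\norm{\br}^3}{\Gamma^2}.
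\]
\end{lemma}

The logarithms have the same origin in both bounds. In the second case of
\lemref{lem:pcp}, the coordinates of every bounded vector in $K$ essentially follow
a mixture of centered Gaussians. When a centered Gaussian exceeds $1$ with
probability $\delta$, it does so by about $1/\log(1/\delta)$. Clipping it to the
cube therefore moves it by a squared distance of about $\theta(\delta)k$.
Conversely, a semidefinite relaxation lets us sample an approximate solution of $Z\by=\bs$
with Gaussian coordinates, and we clip that solution.

\section{Random Targets}\label{sec:random}

\thmref{thm:hard} is a worst-case statement, and it leaves open whether the hard
targets must be elaborately constructed. We now give evidence that they need not be.

Fix $\alpha\in(0,1)$, and let $r=\lceil k^\alpha\rceil$ and $d=k-r$. Draw $k$
independent standard Gaussian vectors in $\reals^d$, subtract their average, and
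whiten them by the inverse square root of their second-moment matrix, so that
\[
\sum_{l=1}^k\bv_l=\mathbf{0},\qquad\sum_{l=1}^k\bv_l\bv_l^\top=I .
\]
We call the result a \emph{standardized Gaussian target}. The $k\times d$ matrix
with rows $\bv_l$ is a uniformly random orthonormal $d$-frame in $\one^\perp$. Its
Gram matrix is $I-P$, where $P$ projects onto a random $r$-dimensional subspace
containing $\one$, so the target is $O(k^{-1+\alpha})$-orthonormal with high
probability.

In the \emph{planted Boolean vector problem} with noise $\xi$, we are given an
$r$-dimensional subspace of $\reals^k$ and must decide whether it was drawn as
\[
\mathrm{span}(\bg_1,\bg_2,\ldots,\bg_r)\qquad\text{or as}\qquad
\mathrm{span}(\boldeta+\xi\bg_1,\bg_2,\ldots,\bg_r),
\]
where the $\bg_j$ are independent standard Gaussian vectors and $\boldeta$ is
uniform on $\{\pm1\}^k$. For $\alpha>1/2$ and any inverse-polynomial $\xi$, this
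problem is conjectured to be hard. The evidence includes low-degree lower bounds
\citep{mao2021optimal} and, for larger $\alpha$, sum-of-squares lower bounds
\citep{ghosh2020sum}. Some noise is necessary, since lattice reduction solves the
noiseless problem \citep{zadik2022lattice,diakonikolas2022non}. The following
reduction does not itself depend on any conjecture.

\begin{theorem}\label{thm:random}
Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$. Suppose that a polynomial-time
algorithm, given samples from a standardized Gaussian target with $\Ncal(0,1)$
label noise, returns with probability $p(k)$ a network with $n\le(2-\delta)k$ and
$F\le\frac{c_0}{2}\theta(\delta)^2$. Then for some constant $B$, a
polynomial-time test for the planted Boolean vector problem with $\xi=k^{-B}$
accepts planted subspaces with probability at least $p(k)-o(1)$ and unplanted ones
with probability $o(1)$.
\end{theorem}

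\thmref{thm:alg} applies to these targets as well. Under the conjecture,
$\theta(\delta)^2$ is therefore also the order of the best efficiently attainable
loss for standardized Gaussian targets with $\alpha>1/2$.

\section{Proofs}\label{sec:proofs}

We write $[k]=\{1,\ldots,k\}$ and $\bar\bw=\bw/\norm{\bw}$, and we let
$\bw^{\circ p}$ denote the coordinatewise $p$-th power of $\bw$. Tensors carry the
Euclidean norm of their entries. For matrices we write $\norm{\cdot}_F$ for this
norm and $\norm{\cdot}_{\mathrm{sp}}$ for the spectral norm. We omit the routine
rounding of real numbers to polynomially many bits.

\subsection{Proof of \thmref{thm:hard}}

We first deduce the theorem from Lemmas~\ref{lem:extract} and~\ref{lem:pcp}.
Suppose that $K$ is $\delta$-far, and that $\mu+k^{-1/2}$ is below a small enough
constant depending on $\delta$. Consider a network with $n\le(2-\delta)k$ and
$F\le1$ for $g=g_{I-P,\mathbf{0}}$. \lemref{lem:extract} gives a point with at
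least $\delta k/2$ integral coordinates. Hence
$c\,\theta(\delta)\le C(\sqrt F+\mu+k^{-1/2})$, and the last two terms can be
absorbed in the left-hand side. Since $\theta(\delta)\le3$, the case $F>1$ is
covered by taking $c_0\le1/9$. Thus, for an absolute constant $c_0$,
\begin{equation}\label{eq:floor}
F\ge c_0\,\theta(\delta)^2\qquad\text{for all networks with }n\le(2-\delta)k .
\end{equation}

Given an instance of \lemref{lem:pcp} with $k_0$ large enough, output $Z=I-P$,
which is rational and computable in polynomial time. If $K$ is $\delta$-far, then
\eqref{eq:floor} applies. If instead $K$ contains some $\boldeta\in\{\pm1\}^k$, let
$\bv_l=\eta_l\bz_l$. Then $\sum_l\bv_l=Z\boldeta=\mathbf{0}$, so
$\sum_l[\bv_l^\top\bx]_+=g_{Z,\mathbf{0}}(\bx)$. The Gram matrix has entries
$\eta_l\eta_j(I-P)_{lj}$, so it is at most $I$, and
$|P_{lj}|\le\sqrt{P_{ll}P_{jj}}\le k^{-1+\gamma}$. This proves the theorem.

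\subsubsection{A Closed-form Expression for $F$}

By \citet{cho2009kernel}, unit vectors $\bw,\bv$ with inner product $u$ satisfy
\[
\E\big[[\bw^\top\bx]_+[\bv^\top\bx]_+\big]
=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{2\pi}
=\frac u4+\frac1{2\pi}\p{1+\frac{u^2}{2}+\frac{u^4}{24}+\frac{u^6}{80}+\cdots},
\]
where the remaining terms are even powers with positive coefficients. The term
$u/4$ comes from the linear parts of the two neurons and the rest from their even
parts. Discard all zero neurons, and for even $p$ define
\[
\Delta_p=\sum_i\norm{\bw_i}\bar\bw_i^{\otimes p}-\sum_l\norm{\bz_l}\bar\bz_l^{\otimes p}.
\]
For $g=g_{Z,\bs}$ we obtain
\[
2F=\frac14\Big\|\sum_i\bw_i-\bs\Big\|^2+\frac1{2\pi}
\p{\Delta_0^2+\frac{\norm{\Delta_2}^2}{2}+\frac{\norm{\Delta_4}^2}{24}
+\frac{\norm{\Delta_6}^2}{80}+\cdots}.
\]
In particular, $F\le\epsilon$ implies
\begin{equation}\label{eq:moments}
\Big\|\sum_i\bw_i-\bs\Big\|,~|\Delta_0|,~\norm{\Delta_2},~\norm{\Delta_4},~\norm{\Delta_6}
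~\le~32\sqrt\epsilon .
\end{equation}

\subsubsection{Proof of \lemref{lem:extract}}

Let $a_i=\norm{\bw_i}$ and $b_l=\norm{\bz_l}=\sqrt{1-P_{ll}}$. The $l$-th
coordinate of $\bar\bz_l$ is $b_l$, and its $j$-th coordinate for $j\ne l$ is
$-P_{lj}/b_l$. We will use that $|P_{lj}|\le\mu$ and
$\sum_jP_{lj}^2=P_{ll}\le\mu$. The bound on $\Delta_0$ gives $\sum_ia_i\le Ck$.
Define
\[
\bmm=\sum_ia_i\bar\bw_i^{\circ2},\qquad\btau=\sum_ia_i\bar\bw_i^{\circ3}.
\]

\paragraph{Step 1: $\btau$ is close to $K$.}
Fix a unit vector $\by\perp K$, and let
$\psi(\bw)=\by^\top\bw-\by^\top\bw^{\circ3}$. The tensor
$T=\sum_ly_l\be_l^{\otimes3}$ has unit norm, and
\[
\psi(\bw)^2=\inner{\by\otimes\by,\bw^{\otimes2}}
-2\inner{\by\otimes T,\bw^{\otimes4}}+\inner{T\otimes T,\bw^{\otimes6}} .
\]
Only even degrees appear, so \eqref{eq:moments} gives
\[
\sum_ia_i\psi(\bar\bw_i)^2\le\sum_lb_l\psi(\bar\bz_l)^2+128\sqrt\epsilon .
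\]
Since $P\by=\mathbf{0}$, we have $\by^\top\bz_l=y_l$, and therefore
\[
\psi(\bar\bz_l)=(b_l^{-1}-b_l^3)\,y_l+b_l^{-3}\sum_{j\ne l}P_{lj}^3y_j .
\]
Here $|b_l^{-1}-b_l^3|\le C\mu$ and $b_l^{-3}\le C$. The symmetric matrix with
off-diagonal entries $P_{lj}^3$ and zero diagonal has absolute row sums at most
$\mu^2$, so its spectral norm is at most $\mu^2$. It follows that
$\sum_l\psi(\bar\bz_l)^2\le C\mu^2$. By Cauchy--Schwarz,
\[
\Big(\by^\top\Big(\sum_i\bw_i-\btau\Big)\Big)^2
=\Big(\sum_ia_i\psi(\bar\bw_i)\Big)^2\le Ck(\sqrt\epsilon+\mu^2).
\]
Also $\|\sum_i\bw_i\|\le32\sqrt\epsilon$, because $\bs=\mathbf{0}$. Maximizing over
$\by$, we get
\begin{equation}\label{eq:tau}
\dist(\btau,K)^2\le Ck(\sqrt\epsilon+\mu^2).
\end{equation}

\paragraph{Step 2: Most of the mass lies near the coordinate axes.}
Let $R=\mu k+\sqrt k$. The target's counterpart of $m_l$ is
$\sum_j(I-P)_{jl}^2/b_j$. This is within $C\mu$ of $1$, since
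$\sum_j(I-P)_{jl}^2=b_l^2$. The difference between $m_l$ and this quantity is the
$l$-th diagonal entry of $\Delta_2$. Hence
\begin{equation}\label{eq:mass}
\norm{\bmm-\one}_1\le CR,\qquad\norm{\btau}_\infty\le\norm{\bmm}_\infty\le C .
\end{equation}
Assign neuron $i$ to a coordinate $l(i)$ where $\bar\bw_i$ has the largest
absolute value. Let $\sigma_i$ be the sign of that coordinate, and put
$q_i=1-\bar w_{i,l(i)}^2$. Then $q_i\le1-\sum_l\bar w_{i,l}^4$, so
\[
\sum_ia_iq_i\le\sum_lb_l(1-b_l^4)+\Delta_0
-\Big\langle\sum_l\be_l^{\otimes4},\Delta_4\Big\rangle\le CR .
\]
Moreover, $\|\bar\bw_i^{\circ2}-\be_{l(i)}\|_1=2q_i$ and
$\|\bar\bw_i^{\circ3}-\sigma_i\be_{l(i)}\|_1\le1-(1-q_i)^{3/2}+q_i\le3q_i$.
Consequently the vectors $\bmm'=\sum_ia_i\be_{l(i)}$ and
$\btau'=\sum_i\sigma_ia_i\be_{l(i)}$ satisfy
\begin{equation}\label{eq:primed}
\norm{\bmm'-\one}_1\le CR,\qquad\norm{\btau'-\btau}_1\le CR .
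\end{equation}

\paragraph{Step 3: Counting neurons.}
Set $t_l=\tau'_l/m'_l$ if some neuron is assigned to $l$, and $t_l=1$ otherwise.
Then $|t_l|\le1$ and $|t_l-\tau'_l|\le|1-m'_l|$. By \eqref{eq:mass} and
\eqref{eq:primed},
\[
\norm{\bt-\btau}^2\le\norm{\bt-\btau}_\infty\norm{\bt-\btau}_1\le CR .
\]
Together with \eqref{eq:tau}, this is the required bound on $\dist(\bt,K)$. At most
$\norm{\bmm'-\one}_1\le CR$ coordinates receive no neuron, so at most $n-k+CR$
receive two or more. Every other coordinate of $\bt$ is integral. \qed

\subsubsection{A Criterion for Being $\delta$-Far}

For a real random variable $X$, define
\[
H(X)=\Pr\big[\,\big||X|-1\big|\le\lambda\,\big]-\frac3{\lambda^2}\,\E\big[[|X|-1]_+^2\big].
\]
This is a linear function of the law of $X$. For $\by\in\reals^k$, we write
$H(\by)$ for its value at a uniformly random coordinate of $\by$.

\begin{lemma}\label{lem:criterion}
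\begin{enumerate}
\item If $H(\by)\le\delta/4$ for all $\by\in K$, then $K$ is $\delta$-far.
\item If $X$ is within Kolmogorov distance $\delta/160$ of a centered Gaussian,
then $H(X)\le\delta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bt\in[-1,1]^k$ have at least $\delta k/2$ integral coordinates, let
$\by\in K$, and put $A=\norm{\bt-\by}^2/k$. For a uniformly random $l$ we have
$\E[[|y_l|-1]_+^2]\le A$, and
\[
\frac\delta2\le\Pr\big[\,\big||y_l|-1\big|\le\lambda\,\big]+\Pr\big[|y_l-t_l|>\lambda\big]
\le\frac\delta4+\frac{3A}{\lambda^2}+\frac A{\lambda^2}.
\]So $A\ge\delta\lambda^2/16$, which proves the first part.

For the second part, we claim that every $Y\sim\Ncal(0,\sigma^2)$ satisfies
\begin{equation}\label{eq:gauss}
\Pr\big[\,\big||Y|-1\big|\le\lambda\,\big]\le\frac\delta{16}+3\Pr\big[|Y|\ge1+\lambda\big].
\end{equation}
If $\sigma^2\le4\lambda=\frac1{8\ln(32/\delta)}$, the left-hand side is at most
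$\Pr[|Y|\ge1/2]\le2e^{-\ln(32/\delta)}=\delta/16$. Otherwise, for
$y\in[1-\lambda,1+\lambda]$, the ratio of the densities at $y$ and at $y+2\lambda$
is $\exp(2\lambda(y+\lambda)/\sigma^2)\le e$. This proves \eqref{eq:gauss}.
Replacing $Y$ by $X$ costs at most ten times the Kolmogorov distance, which is
$\delta/16$. Finally, $\Pr[|X|\ge1+\lambda]\le\lambda^{-2}\E[[|X|-1]_+^2]$.
\end{proof}

\subsubsection{Proof of \lemref{lem:pcp}}

A label cover instance consists of a regular graph $(V,E)$, a label set $[m]$,
and a map $\pi_{e,v}:[m]\to[m']$ for each edge $e$ and each endpoint $v$ of $e$. A
labeling $\ell:V\to[m]$ satisfies $e=\{u,v\}$ if
$\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$. We use the hardness of smooth label cover
in the following form \citep{guruswami2016bypassing}; see also
\citet{briet2017tight}.

\begin{theorem}[Smooth label cover]\label{thm:slc}
For every $\zeta>0$ there is an integer $h$ such that for every $J\ge1$, and
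suitable constants $m,m'$, it is NP-hard to distinguish instances where some
labeling satisfies all edges from instances where no labeling satisfies a $\zeta$
fraction of them. This holds for instances with the following properties:
\begin{enumerate}
\item Every set $\pi_{e,v}^{-1}(j)$ has at most $h$ elements.
\item For every vertex $v$ and labels $a\ne b$, at most a $1/J$ fraction of the
edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(b)$.
\item Every set of $\kappa|V|$ vertices spans at least $\kappa^2|E|/2$ edges.
\end{enumerate}
\end{theorem}

Set $\kappa=(\delta/160)^2$ and $\zeta=\kappa^6/1024$. Take the corresponding $h$,
and choose $J$ so that $2(64h^2/\kappa^2)^2/J\le\kappa^2/4$. Consider the families
$(\bp_v)_{v\in V}$ of vectors in $\reals^m$ such that
\begin{equation}\label{eq:consistent}
\sum_{a\in\pi_{e,u}^{-1}(j)}p_{u,a}=\sum_{a\in\pi_{e,v}^{-1}(j)}p_{v,a}
\qquad\text{for all }e=\{u,v\}\in E\text{ and }j\in[m'].
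\end{equation}
Map each such family to the vector $\by$ with coordinates
\[
y_{v,\omega,i}=\sum_{a=1}^mp_{v,a}\omega_a,\qquad v\in V,\quad\omega\in\{\pm1\}^m,\quad i\in[M],
\]
and let $K$ be the image. Thus $k=2^m|V|M$, and every value is repeated $M$ times.
We take $M=\max\{k_0,(2^m|V|)^{\lceil1/\gamma\rceil}\}$, so that
$M\ge k^{1-\gamma}$. A basis of $K$ can be computed in polynomial time. The space
$K$ is contained in the space of vectors that do not depend on $i$, whose
projection matrix has diagonal $1/M$. Hence $P_{ll}\le1/M\le k^{-1+\gamma}$.

If a labeling $\ell$ satisfies all edges, then $\bp_v=\be_{\ell(v)}$ satisfies
\eqref{eq:consistent} and is mapped to a point of $\{\pm1\}^k$. Suppose now that
no labeling satisfies a $\zeta$ fraction of the edges. Fix a family satisfying
\eqref{eq:consistent}, and let
\[
V_0=\{v:\norm{\bp_v}\le2\text{ and }\norm{\bp_v}_\infty>\kappa\}.
\]

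We claim that $|V_0|<\kappa|V|$. Assume otherwise, and for $v\in V_0$ define
\[
A_v=\{a:|p_{v,a}|\ge\kappa/2\},\qquad B_v=\{a:|p_{v,a}|\ge\kappa/(4h)\}.
\]
Then $1\le|A_v|\le16/\kappa^2$ and $|B_v|\le64h^2/\kappa^2$. Call an edge $e$ inside
$V_0$ good if $\pi_{e,v}$ is injective on $B_v$ for both of its endpoints $v$. By
regularity, the second property and the choice of $J$, at most $\kappa^2|E|/4$
edges inside $V_0$ are not good. By the third property, at least $\kappa^2|E|/4$
edges are good.

Let $e=\{u,v\}$ be good, pick $a$ with $|p_{u,a}|>\kappa$, and let
$j=\pi_{e,u}(a)$. The left-hand side of \eqref{eq:consistent} contains no label of
$B_u$ other than $a$, and the remaining labels contribute at most $\kappa/4$. So it
has absolute value at least $3\kappa/4$. On the right-hand side, the labels
outside $B_v$ contribute at most $\kappa/4$, and there is at most one other label.
That label must therefore exist and lie in $A_v$. Now label each $v\in V_0$
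independently by a uniform element of $A_v$. Each good edge is satisfied with
probability at least $(\kappa^2/16)^2$, so the expected fraction of satisfied edges
is at least $\zeta$. This contradiction proves the claim.

Let $X_v=\sum_ap_{v,a}\omega_a$ for uniformly random $\omega$. Then $H(\by)$ is the
average of $H(X_v)$ over $v$. For $v\notin V_0$ there are three cases:
\begin{itemize}
\item If $\norm{\bp_v}>2$, then $\E[[|X_v|-1]_+^2]\ge(\norm{\bp_v}-1)^2\ge1$ by the
triangle inequality in $L^2$. So $H(X_v)\le0$.
\item If $\norm{\bp_v}\le\sqrt\kappa$, then
$H(X_v)\le\Pr[|X_v|\ge1/2]\le4\kappa\le\delta/8$.
\item Otherwise $\norm{\bp_v}_\infty\le\kappa$ and $\norm{\bp_v}>\sqrt\kappa$. By the
Berry--Esseen theorem, $X_v$ is within Kolmogorov distance
$\sum_a|p_{v,a}|^3/\norm{\bp_v}^3\le\sqrt\kappa=\delta/160$ of a centered Gaussian.
So $H(X_v)\le\delta/8$ by \lemref{lem:criterion}.
\end{itemize}
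Since $H(X_v)\le1$ on $V_0$, we get $H(\by)\le\kappa+\delta/8\le\delta/4$. By
\lemref{lem:criterion}, $K$ is $\delta$-far. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Given $Z$ as in \thmref{thm:hard}, the function $g_{Z,\mathbf{0}}$ is the sum of the
$2k$ known neurons $\pm\bz_l/2$. We can therefore sample from it, and evaluate $F$
and its gradient in closed form. In the first case of the theorem, the construction
above also makes $(Z,\mathbf{0})$ an unsigned description of the target. Run the
algorithm polynomially many times, halting each run at its time bound. Accept if
some output has $n\le(2-\delta)k$ and a loss which, computed to accuracy
$\frac{c_0}{8}\theta(\delta)^2$, is below $\frac{3c_0}{4}\theta(\delta)^2$. We
accept with probability at least $1/2$ in the first case, and never in the second.
Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of \thmref{thm:alg}}

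\subsubsection{Estimating an Unsigned Description}

This step is standard; see \citet{awasthi2021efficient}. We use the robust form of
Jennrich's algorithm \citep[Theorem~2.3]{bhaskara2014smoothed}. Consider a
third-order tensor which is a sum of $k$ rank-one terms, with factors of norm
$\Theta(1)$. Suppose that the first two factor matrices have bounded condition
number, and that every two columns of the third have second singular value
$\Omega(1)$. Then the rank-one terms can be recovered with high probability to accuracy
$\zeta$, in polynomial time, from an estimate of the tensor whose error is inverse
polynomial in the dimensions and in $1/\zeta$.

We have $\E[g(\bx)\bx]=\frac12\sum_l\bv_l$. The correlation of $g$ with the
Hermite tensor of order $8$ is $-\frac{15}{\sqrt{2\pi}}\sum_l\norm{\bv_l}\bar\bv_l^{\otimes8}$.
By Chebyshev's inequality, sample averages estimate both to any inverse-polynomial
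accuracy. Group the eight modes as $3+3+2$. For a $\frac1{20}$-orthonormal target,
$|\bar\bv_l^\top\bar\bv_j|\le\frac1{19}$ for $j\ne l$, and
$\sum_j(\bar\bv_l^\top\bar\bv_j)^2\le\frac{40}{19}$. So the Gram matrix of the vectors
$\bar\bv_l^{\otimes3}$ is within $1/8$ of the identity in spectral norm, and the
conditions above hold. Taking partial traces of the recovered terms gives estimates
of $\norm{\bv_l}\bar\bv_l\bar\bv_l^\top$, and hence of $\pm\bv_l$.

Thus, for any $\zeta\in(0,\frac1{100}]$, in time $\mathrm{poly}(d,k,1/\zeta)$ and with
probability $0.99$, we obtain $(Z,\bs)$ such that
$\sum_l\norm{\eta_l\bz_l-\bv_l}+\|\bs-\sum_l\bv_l\|\le\zeta$ for some unknown
$\boldeta\in\{\pm1\}^k$. In particular,
\begin{equation}\label{eq:promise}
\max_{l,j}\big|(Z^\top Z-I)_{lj}\big|\le\frac1{10},\qquad
\norm{Z}_{\mathrm{sp}}\le2,\qquad\norm{Z\boldeta-\bs}\le\zeta .
\end{equation}
The function $g_{Z,\bs}$ is within $\zeta$ of the target in $L^2$, so a network with
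loss $F$ for $g_{Z,\bs}$ has loss at most $2F+\zeta^2$ for the target. From now on
we take $g=g_{Z,\bs}$.

The second part of the theorem follows. By convex programming, find
$\bt\in[-1,1]^k$ with $\norm{Z\bt-\bs}\le2\zeta$. The network described in
\secref{sec:main} has at most $2k$ neurons and $F=\frac18\norm{Z\bt-\bs}^2$. If the
target is $\frac1{2k}$-orthonormal, then $G\succeq I/2$, so the smallest singular
value of $Z$ is at least $1/2$. Then $\norm{\bt-\boldeta}\le6\zeta<1$, so the signs of
$\bt$ reveal $\boldeta$, and we output the $k$ neurons $\eta_l\bz_l$.

\subsubsection{Correcting the Linear Part and Proof of \lemref{lem:repair}}

We need the following estimate, which is proved in \subsecref{subsec:technical}.

\begin{lemma}\label{lem:smallball}
Suppose that all entries of $Z^\top Z-I$ are at most $\frac1{10}$ in absolute value
and that $\norm{\brho}\le\frac1{20}$. Let $X=\brho^\top\bx$ and $Y_l=\bz_l^\top\bx$.
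If $\beta_1,\ldots,\beta_k\in[0,1]$ have sum $\Gamma$, then
\[
\E\bigg[\Big(\sum_l\beta_l|X|\,\one\{|Y_l|\le2|X|\}\Big)^2\bigg]
\le C\p{\Gamma^2\norm{\brho}^4+\Gamma\norm{\brho}^3}.
\]
\end{lemma}

\begin{proof}[Proof of \lemref{lem:repair}]
Let $\brho=\br/\Gamma$, and for each $l$ use the two neurons
\[
\frac{1+t_l}{2}\big(\bz_l+(1-t_l)\brho\big),\qquad
\frac{1-t_l}{2}\big(-\bz_l+(1+t_l)\brho\big).
\]
One of them is zero when $t_l$ is integral. Their sum is
$t_l\bz_l+(1-t_l^2)\brho$, so the sum of all neurons is exactly $\bs$. The network
therefore differs from $g$ by $\frac12\sum_l\varphi_l$, where
\[
\varphi_l=\frac{1+t_l}{2}\big|Y_l+(1-t_l)X\big|+\frac{1-t_l}{2}\big|Y_l-(1+t_l)X\big|-|Y_l| .
\]
We always have $|\varphi_l|\le(1-t_l^2)|X|$. If $|Y_l|>2|X|$, the three expressions
inside the absolute values have the same sign, and $\varphi_l=0$. Now apply
\lemref{lem:smallball} with $\beta_l=1-t_l^2$.
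\end{proof}

A similar argument gives $F\le C$ with $n=k$. Draw $\bt$ uniformly from
$\{\pm1\}^k$, let $\brho=(\bs-Z\bt)/k$, and take $\bw_l=t_l\bz_l+\brho$. By
\eqref{eq:promise}, $\norm{\brho}\le C/\sqrt k$, which is at most $1/20$ for large
$k$. The linear part is again exact, and
\[
|t_lY_l+X|-|Y_l|=t_l\sign(Y_l)X+\varphi_l,\qquad|\varphi_l|\le2|X|\,\one\{|Y_l|\le|X|\}.
\]
\lemref{lem:smallball} gives $\E[(\sum_l\varphi_l)^2]\le C$. Taking expectations over
both $\bt$ and $\bx$,
\[
\E\bigg[X^2\Big(\sum_lt_l\sign(Y_l)\Big)^2\bigg]\le\sqrt{\E[X^4]}\cdot\sqrt{3k^2}\le C .
\]
By Markov's inequality, $F\le C$ with probability $0.99$. This proves the first part
of the theorem when $\delta$ is at least any given absolute constant.

We may therefore assume that $\delta$ is small. Write $\theta=\theta(\delta)$ and
$L=\ln(2/\delta)$, and let $U$ be a standard normal variable. We assume that
\begin{equation}\label{eq:smalldelta}
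\delta\le\frac15,\qquad\Pr\big[U\ge\sqrt L\big]>9\delta,\qquad
\Pr\big[|U|>\sqrt L/4\big]\le\frac1{20},
\end{equation}
all of which hold below an absolute threshold. We also take $k\ge\theta^{-2}$ and
$\zeta\le\theta$. It now suffices to find $\bt\in[-1,1]^k$ with at least $\delta k$
integral coordinates such that, in the notation of \lemref{lem:repair},
\begin{equation}\label{eq:goal}
\Gamma\ge c\,\theta k,\qquad\norm{\br}^2\le C\,\theta\,\Gamma .
\end{equation}
Indeed, these give $\norm{\br}/\Gamma\le C/\sqrt k$, so the lemma applies for large
$k$ and yields $F\le C(\theta^2+\theta/\sqrt k)\le C\theta^2$.

\subsubsection{Rounding a Semidefinite Relaxation}

The next lemma supplies the mean and covariance of a fictitious distribution over
solutions $\boldeta$, with weak correlations. It is an instance of the method of
\citet{barak2011rounding} and \citet{raghavendra2012approximating}, and we include a
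proof in \subsecref{subsec:technical}.

\begin{lemma}\label{lem:sdp}
Assume \eqref{eq:promise}. For every fixed integer $D\ge1$, one can find in
polynomial time $\bmm\in[-1,1]^k$ and $\Sigma\succeq0$ such that
\[
\Sigma_{ll}=1-m_l^2,\qquad\norm{Z\bmm-\bs}^2+\tr(Z\Sigma Z^\top)\le6,\qquad
\norm{\Sigma}_F^2\le3k^2/D .
\]
\end{lemma}

Apply it with $D$ so large that $\sqrt{3/D}\le\theta\delta^2/10$. Write
$\nu_l=1-m_l^2$, and note that $\nu_l/2\le1-|m_l|\le\nu_l$.

\paragraph{Case 1: At least $\delta k$ coordinates have $\nu_l\le\theta$.}
On $\lceil\delta k\rceil$ of them, let $t_l=\sign(m_l)$. Elsewhere let
$t_l=(1-\theta)m_l$. Then $\norm{\bt-\bmm}_\infty\le\theta$, so
$\norm{\br}^2\le12+8\theta^2k\le20\,\theta^2k$. At least $k/2$ coordinates have
$1-t_l^2\ge\theta$, so $\Gamma\ge\theta k/2$. This gives \eqref{eq:goal}.

\paragraph{Case 2: The set $S=\{l:\nu_l>\theta\}$ has more than $(1-\delta)k$ elements.}
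Draw $\by\sim\Ncal(\bmm,\sigma^2\Sigma)$, and obtain $\bt$ by clipping each
coordinate to $[-1,1]$. Let $N_S$ be the number of $l\in S$ with $|y_l|\ge1$. As
$\sigma$ goes from $0$ to $\infty$, $\E[N_S]$ increases continuously from $0$ to
$|S|$. By bisection we choose $\sigma$ with
\[
2\delta k\le\E[N_S]\le3\delta k .
\]
Let $\nu$ be a median of $(\nu_l)_{l\in S}$, so that $\theta<\nu\le1$. At least
$k/3$ coordinates in $S$ have $\nu_l\le\nu$. For each of them,
\[
\Pr[|y_l|\ge1]\ge\Pr\big[\sigma\sqrt{\nu_l}\,U\ge\nu_l\big]\ge\Pr\big[U\ge\sqrt\nu/\sigma\big].
\]
Thus $\Pr[U\ge\sqrt\nu/\sigma]\le9\delta$, and \eqref{eq:smalldelta} implies
\begin{equation}\label{eq:sigma}
\sigma^2\le\nu/L\le1 .
\end{equation}
We now show that each of three events has probability at least $0.9$.

First, $N_S\ge\delta k$. Functions of two jointly Gaussian variables are no more
correlated than the variables themselves, by Gebelein's inequality. So
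\[
\mathrm{Var}(N_S)\le\sum_{l,j\in S}\frac{|\Sigma_{lj}|}{\sqrt{\nu_l\nu_j}}
\le\frac{k\norm{\Sigma}_F}{\theta}\le\frac{\delta^2k^2}{10},
\]
and Chebyshev's inequality applies.

Second, $\Gamma\ge\nu k/24$. At least $k/3$ coordinates have $\nu_l\ge\nu$. By
\eqref{eq:sigma} and \eqref{eq:smalldelta}, each of them satisfies
$|y_l-m_l|\le\nu_l/4$ except with probability $1/20$, and in that case
$1-t_l^2\ge1-|t_l|\ge\nu/4$. By Markov's inequality, with probability at least $0.9$
this happens for at least half of them.

Third, $\norm{\br}^2\le C\nu\theta k$. Suppose a $\Ncal(0,v)$ variable is conditioned
to exceed a threshold $a>0$. Its overshoot $u$ has density proportional to
$e^{-au/v}e^{-u^2/(2v)}$. It is therefore stochastically dominated by an exponential
variable with mean $v/a$, and has second moment at most $2v^2/a^2$. If $\nu_l>0$, then
$y_l$ has variance $\sigma^2\nu_l$, and its mean is at distance at least $\nu_l/2$
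from both $1$ and $-1$. Hence
\[
\E[(y_l-t_l)^2]\le8\sigma^4\Pr[|y_l|\ge1],
\]
which also holds trivially if $\nu_l=0$. These probabilities sum to at most
$3\delta k$ on $S$, and to at most $\delta k$ outside $S$. So
$\E\norm{\by-\bt}^2\le32\sigma^4\delta k\le32\nu^2\theta k$. Since $\sigma\le1$, we also
have $\E\norm{Z\by-\bs}^2\le6$. Therefore
\[
\E\norm{\br}^2\le12+256\,\nu^2\theta k\le C\nu\theta k,
\]
where we used $\nu\theta k\ge\theta^2k\ge1$. Markov's inequality gives the claim.

With probability at least $0.7$ all three events hold. Then $\bt$ has at least
$\delta k$ integral coordinates and satisfies \eqref{eq:goal}. The events can be
checked, so a few repetitions raise the probability to $0.99$. This completes the
proof of \thmref{thm:alg}. \qed

\subsection{Proof of \thmref{thm:random}}

Given a subspace $K$ with projection matrix $P$, the test draws a uniformly random
linear isometry $Q:K^\perp\to\reals^d$ and sets $\bz_l=Q(I-P)\be_l$. It runs the
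algorithm, up to its time bound $T=\mathrm{poly}(k)$, on noisy samples of
$g_{Z,\mathbf{0}}$. It then accepts or rejects as in the proof of
Corollary~\ref{cor:hard}.

Suppose first that $K$ is unplanted. It is the column space of a $k\times r$ matrix
with independent standard Gaussian rows. Halfspaces in $\reals^r$ have VC dimension
$r+1=o(k)$. So with probability $1-o(1)$, the empirical measure of the rows agrees
with the Gaussian measure up to $\delta/160$ on all halfspaces at once. On this event,
a random coordinate of any nonzero $\by\in K$ is within Kolmogorov distance
$\delta/160$ of a centered Gaussian, and $H(\mathbf{0})=0$. By
\lemref{lem:criterion}, $K$ is $\delta$-far. By concentration of measure on the sphere,
also $\max_lP_{ll}\le2r/k=o(1)$ with probability $1-o(1)$. Applying $Q^{-1}$ to the
neurons of a network gives a network with the same loss for $g_{I-P,\mathbf{0}}$. So
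\eqref{eq:floor} holds, and the test rejects.

Suppose next that $K$ is planted. Let $K_1=\mathrm{span}(\bg_2,\ldots,\bg_r)$ and
$K_0=K_1+\reals\boldeta$, and let $P_0$ project onto $K_0$. With probability $1-o(1)$ we
have $\dist(\boldeta,K_1)\ge\sqrt k/2$ and $\norm{\bg_1}\le2\sqrt k$. On this event, the
projections of $\boldeta$ and $\boldeta+\xi\bg_1$ onto $K_1^\perp$ form an angle of at
most $C\xi$. Let $O$ be the planar rotation taking the first direction to the second.
Then $OK_0=K$ and $\norm{O-I}_{\mathrm{sp}}\le C\xi$. Define
\[
\bv_l=\eta_l\,QO(I-P_0)\be_l=\eta_l\,Q(I-P)O\be_l .
\]
Given $K$ and $K_0$, the map $QO$ is a uniformly random isometry from $K_0^\perp$ to
$\reals^d$. Multiplying coordinatewise by $\boldeta$ turns $K_0^\perp$ into a uniformly
random $d$-dimensional subspace of $\one^\perp$. Hence $\bv_1,\ldots,\bv_k$ is a
standardized Gaussian target.

We have $\sum_l\bv_l=\mathbf{0}$ and $\norm{\bv_l-\eta_l\bz_l}\le C\xi$, so this target
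is within $Ck\xi$ of $g_{Z,\mathbf{0}}$ in $L^2$. By Pinsker's inequality, the laws of
$T$ noisy samples from the two functions are within total variation distance
$C\sqrt T\,k\xi$. For a large enough constant $B$ this is $o(1)$. So with probability
at least $p(k)-o(1)$, the output has $n\le(2-\delta)k$ and loss at most
$\frac{c_0}{2}\theta(\delta)^2+o(1)$ for $g_{Z,\mathbf{0}}$, and the test accepts. \qed

\subsection{Technical Proofs}\label{subsec:technical}

\subsubsection{Proof of \lemref{lem:smallball}}

Expanding the square, it suffices to bound
\[
\E\big[X^2\,\one\{|Y_l|\le2|X|,~|Y_j|\le2|X|\}\big]
\]
by $C\norm{\brho}^4$ when $l\ne j$, and by $C\norm{\brho}^3$ when $l=j$. Let $\bx'$ be the
projection of $\bx$ onto $\mathrm{span}(\bz_l,\bz_j)$, and let $q\in\{1,2\}$ be the
dimension of this space. The variable $X'=\brho^\top(\bx-\bx')$ is independent of
$\bx'$ and has variance at most $\norm{\brho}^2$. The assumption on $Z$ gives
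$Y_l^2+Y_j^2\ge\frac45\norm{\bx'}^2$. So on the event in question we have
$\norm{\bx'}\le4|X|$, and
\[
|X|\le|X'|+\frac{\norm{\bx'}}{20}\le|X'|+\frac{|X|}5 .
\]
It follows that $|X|\le\frac54|X'|$ and $\norm{\bx'}\le5|X'|$. Given $X'$, the last event
has probability at most $C|X'|^q$. The expectation is therefore at most
$C\,\E|X'|^{2+q}\le C\norm{\brho}^{2+q}$. \qed

\subsubsection{Proof of \lemref{lem:sdp}}

Consider the linear functionals $\pE$ on polynomials of degree at most $2D+2$ in
$\by\in\{\pm1\}^k$ such that $\pE[1]=1$, and $\pE[f^2]\ge0$ whenever $\deg f\le D+1$.
They form the feasible set of a semidefinite program of size $k^{O(D)}$. This set is
bounded, and the uniform distribution, whose moment matrix is the identity, is an
interior point. Evaluation at $\boldeta$ is feasible. We can therefore find in
polynomial time a feasible $\pE$ with $\pE\norm{Z\by-\bs}^2\le2$.

For $A\subseteq[k]$ with $|A|\le D$ and $a\in\{\pm1\}^A$, let $\chi_a$ be the indicator of
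$\by_A=a$. Since $\chi_a^2=\chi_a$, the numbers $\pE[\chi_a]$ form a probability
distribution over $a$. If $\pE[\chi_a]=0$, then $\pE[\chi_af]=0$ for every quadratic $f$,
by Cauchy--Schwarz. Otherwise, $f\mapsto\pE[\chi_af]/\pE[\chi_a]$ is nonnegative on squares
of affine functions. It thus defines a mean $\bmm^a\in[-1,1]^k$ and a covariance
$\Sigma^a\succeq0$ with $\Sigma^a_{ll}=1-(m^a_l)^2$, and
\begin{equation}\label{eq:residual}
\E_a\big[\norm{Z\bmm^a-\bs}^2+\tr(Z\Sigma^aZ^\top)\big]=\pE\norm{Z\by-\bs}^2\le2 .
\end{equation}

Let $\Phi(A)=\frac1k\E_a[\tr\Sigma^a]\in[0,1]$. Since $y_j$ takes only two values,
conditioning on it reduces the expected variance of $y_l$ by
$\mathrm{Cov}(y_l,y_j)^2/\mathrm{Var}(y_j)$, interpreted as zero if
$\mathrm{Var}(y_j)=0$. This is at least $\mathrm{Cov}(y_l,y_j)^2$. Hence, for $|A|<D$,
\[
\frac1k\sum_{j=1}^k\big(\Phi(A)-\Phi(A\cup\{j\})\big)\ge\frac1{k^2}\E_a\norm{\Sigma^a}_F^2 .
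\]
Start from the empty set, and repeatedly add the index that decreases $\Phi$ the most.
One of the first $D$ steps decreases $\Phi$ by at most $1/D$, and the set $A$ before
that step satisfies $\E_a\norm{\Sigma^a}_F^2\le k^2/D$. By Markov's inequality applied to
this bound and to \eqref{eq:residual}, some $a$ satisfies both inequalities of the
lemma. We find it by trying all the assignments, of which there are at most $2^D$. \qed

\end{document}
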